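# The Entropy Cost of Reliable Quantum Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum memory survives only if the entropy produced by noise is removed. We determine how much must be removed. For any qubit channel acting independently on each qubit in each cycle, we give a regularized formula for the largest storage rate attainable with a given number of measurements or resets per qubit per cycle, when unitary gates and classical control are free and perfect. For Markovian noise in continuous time, we show that circuits of noisy two-qubit gates and noisy resets, with unrestricted connectivity and no classical computer, approach the corresponding optimum as the gates become fast and accurate. Their lifetime is exponential in their size. For dephasing we obtain the tradeoff in closed form. In the long run each logical qubit costs at least $2/T_2$ resets per unit time, and this constant is optimal. With no measurements or resets, a non-unitary channel allows a positive rate exactly when it is non-unital and has positive quantum capacity. For zero-temperature relaxation with time $T_1$ and pure dephasing with time $T_\phi\ll T_1$, the optimal such rate is asymptotic to $\kappa T_\phi/(2T_1)$, where $\kappa\approx0.4017$.

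## I. Introduction

Error correction moves the entropy created by noise into ancillas, which must then be measured or reset. These irreversible operations are a basic resource of a quantum memory, alongside its qubits.

The study of memories built from unreliable parts goes back to Taylor [2] and Kuznetsov [3], and Varshney [4] bounded their capacity by balancing entropy production against dissipation. Nayak, Chitambar and Varshney [1] carried this program to quantum memories. Their converse charges for qubits and measurements, and gives
$$\frac{\mathcal Q\,c}{1+c-\mathcal Q},\tag{1}$$
where $\mathcal Q$ is the quantum capacity of the noise and $c$ is the entropy that one measurement can remove. It assumes unitary covariance and two hypercontractivity conditions, and it has no matching construction. They ask for a better entropy dissipation argument.

Several other works limit memories that have few entropy sinks. Without fresh qubits, depolarizing noise destroys information in logarithmic time [5]. Ben-Or, Gottesman and Hassidim [6] showed that weak non-unital noise can itself serve as a refrigerator, with polylogarithmic overhead. Müller-Hermes, Reeb and Wolf [7] bounded the rate achievable over a finite time with unitary control; see also [8]. Lifetimes have been bounded in terms of the number of qubits [9] and the number of fresh qubits per step [10]. The heat cost of quantum error correction is studied in [11, 12].

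The closest result is classical. Tanabe [13] recently found the exact tradeoff between density and dissipation for bits under symmetric flips, with an ideal nonlocal repair rule. He leaves open other noise processes and the cost of a physical decoder.

Here we determine the tradeoff for quantum information and every qubit channel $\mathcal N$. With $m$ noiseless measurements per qubit per cycle and free unitary gates, the optimal rate is
$$\sup_{\ell,\ \rho_{RA}}\left\{\frac{H(B)-H(RB)}{\ell}\ :\ \frac{H(RB)-H(RA)}{\ell}\le m\right\},$$
where $A$ consists of $\ell$ qubits and $B$ is the output of $\mathcal N^{\otimes\ell}$ (Theorem 3). This determines the storage capacity in the accounting behind (1), with no hypothesis on the channel. We do not determine the version in [1] that also charges for gates.

The states $\rho_{RA}$ must be allowed to be mixed. Our memories carry a standing level of uncorrected entropy, because further noise adds less entropy to a state that is already noisy. The same effect appears classically in [13].

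We also show that the ideal refresh is unnecessary in continuous time. Once gates are sufficiently fast and accurate, every rate below the optimum is attained by a circuit in which all components are noisy, including those that decode (Theorem 5). This includes the case of no resets, and so gives a quantum refrigerator of optimal constant rate. Finally, we evaluate the optimum exactly for dephasing and bound it for other standard models (Theorems 4 and 6).

Sections II and III give the definitions and models, and Section IV collects the results we use. Section V proves achievability and Section VI the converse. Section VII treats noise in the refresh block. Section VIII compares explicit bounds, and Section IX concludes.

## II. Reliable Memories

Logarithms are to base two. We write $H$ for von Neumann entropy, $h$ for binary entropy, and $s*p=s(1-p)+p(1-s)$. The coherent information is $I(R\rangle B)=H(B)-H(RB)$. The symbols $\pi$ and $\Phi$ denote maximally mixed and maximally entangled states.

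A memory stores $k$ logical qubits in $n$ physical qubits, ancillas included. As in [1], an ideal encoder acts once at the start and an ideal decoder acts once at the end. The *error* is half the diamond distance between the overall logical channel and the identity.

**Definition 1.** A rate $r$ is *achievable with dissipation* $m\ge0$ if, for every $\epsilon>0$ and $T_0$, some memory with $k\ge rn$ runs for $T\ge T_0$ cycles with error at most $\epsilon$ and makes at most $mnT$ measurements in expectation. The supremum of these rates is $\mathfrak R(m)$.

**Definition 2.** The *storage capacity with qubits and measurements charged* is $\mathfrak Q^*=\sup_{m\ge0}\mathfrak R(m)/(1+m)$.

**Definition 3.** Let $\rho_{RA}$ be a state in which $A$ consists of $\ell$ qubits and $R$ is any finite-dimensional system. Let $B$ be the output of $\mathcal N^{\otimes\ell}$ on $A$. Put
$$I(\rho)=I(R\rangle B),\qquad G(\rho)=H(RB)-H(RA).$$
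We call $G$ the *entropy gain*. The *rate–dissipation function* is
$$F_{\mathcal N}(x)=\sup_{\ell,\rho}\{I(\rho)/\ell:\ G(\rho)\le x\ell\}.$$
For a qubit Lindblad generator $\mathcal L$, put $F_{\mathcal L}(\mu)=\sup_{t>0}F_{e^{t\mathcal L}}(\mu t)$.

We omit the subscript $\mathcal N$ when it is clear. If $J$ purifies $\rho_{RA}$ and $E$ is the environment of the channel, then
$$I(\rho)=H(B)-H(JE),\qquad G(\rho)=H(E|J).\tag{2}$$
In particular $G\le2\ell$, so $F(x)=\mathcal Q(\mathcal N)$ for $x\ge2$. Regularization is therefore needed in general, as it is for the quantum capacity.

## III. System Model

### A. Memory with an ideal refresh block

In each cycle, $\mathcal N^{\otimes n}$ acts and the memory is then refreshed. A refresh is a finite sequence of unitaries on the $n$ qubits and single-qubit measurements. A noiseless classical controller chooses these operations adaptively. It keeps the whole measurement record and passes it to the decoder.

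A measurement projects onto the computational basis and reports the wrong outcome with probability $\zeta\in[0,1/2)$. We put $c_\zeta=1-h(\zeta)$. When $\zeta=0$, a reset to $|0\rangle$ is a measurement followed by a conditional flip. No qubit may be discarded or introduced in any other way.

### B. Memory made of unreliable components

In Section VII we use a more restrictive model. Time advances in steps of length $\tau$. In each step every qubit undergoes $e^{\tau\mathcal L}$, and then one layer of one- and two-qubit gates and resets is applied. Any two qubits may interact. Each gate or reset is replaced by an arbitrary channel on its qubits, within diamond distance $q$ of the intended one. The schedule is fixed and periodic, and there is no classical controller.

We assume that $\mathcal L$ is not purely Hamiltonian. Then $e^{t\mathcal L}$ is non-unitary for every $t>0$.

## IV. Background

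### A. Decoupling

We use the following consequence of the random measurement in state merging [14].

**Fact 1.** Let $\varphi_{RBK}$ be pure and let $0<r<H(B)-H(K)$. For each $N$ there is a linear operator from $R^N$ to a register $\hat L$ of $\lfloor Nr\rfloor$ qubits with the following property. Applying it to $\varphi^{\otimes N}$ and normalizing gives a pure state $\phi$ such that
$$\|\phi_{\hat LK^N}-\pi_{\hat L}\otimes\varphi_K^{\otimes N}\|_1\to0\qquad(N\to\infty).$$

### B. Quantum Tanner codes

For a Pauli error $E$ on a CSS code, let $|E|_*$ be the larger of the weights of its $X$ and $Z$ parts, each minimized modulo stabilizers. The next statement is the circuit form of the parallel decoder for quantum Tanner codes [15], as analyzed in [16, Theorems 2.3 and 3.4].

**Fact 2.** For every $\delta>0$ there are $a>0$, an integer $c\ge1$, and an infinite family of CSS codes of length $N$ and rate at least $1-\delta$, with these properties.

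1. An ideal decoder corrects every $E$ with $|E|_*\le aN$.
2. A circuit of bounded depth with $cN$ ancillas maps $E|\psi\rangle|0\rangle$ to $E'|\psi\rangle|y\rangle$ for every code state $\psi$, whenever $|E|_*\le aN$. Here $|E'|_*\le|E|_*/2$, and $y$ is a bit string independent of $\psi$.

The circuit extracts the syndrome with Clifford gates, processes it with classical reversible gates, and applies controlled Paulis. Even with Pauli faults, its action is therefore described by local updates of a Pauli error and a bit string. Since the depth is bounded, each faulty gate changes $E'$ on at most $b$ qubits, for some constant $b\ge1$.

### C. Binary entropy with quantum side information

For $0<p<1/2$, let $f_p(x)=h(p*h^{-1}(x))$, where $h^{-1}$ takes values in $[0,1/2]$. Wyner and Ziv [17] proved that $f_p$ is increasing and convex. We need their "Mrs. Gerber's lemma" with quantum side information.

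**Lemma 1.** Let $U\in\{0,1\}^\ell$ be classical and let $K$ be a finite-dimensional quantum system. Obtain $V$ by flipping each bit of $U$ independently with probability $p$. Then
$$H(V|K)\ge\ell f_p\big(H(U|K)/\ell\big).$$

The Appendix derives this from Frenkel's integral formula [18]. Hirche and Reeb [19] studied the harder problem in which the added noise also has quantum side information. Wilde [20] recently proved a related contraction inequality for coherence under dephasing.

## V. Lower Bounds (Achievability)

Let $x_0=H(\mathcal N(\pi))-1$. Then $x_0\le0$, with strict inequality exactly when $\mathcal N$ is non-unital.

**Lemma 2.** On $(x_0,\infty)$ the function $F$ is nonnegative, nondecreasing, concave and continuous. Suppose $x>x_0$, and some convex combination of pairs $(G(\rho)/\ell,I(\rho)/\ell)$ has first coordinate at most $x$ and second coordinate greater than $r$. Then a single state satisfies $G<x\ell$ and $I>r\ell$.

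*Proof.* Both $G$ and $I$ are additive on tensor products, so every rational convex combination of pairs is again a pair. A maximally mixed qubit with trivial $R$ gives the pair $(x_0,0)$. Mixing in a little of this pair makes the constraint strict, and we can then take the weights to be rational. This proves the second claim, and concavity follows from it. The remaining claims are immediate. ∎

The next lemma constructs one cycle. It must hold for every state of the register that carries the standing entropy, since that state changes from cycle to cycle.

Split $n$ qubits into a logical register $L$ of $k$ qubits, a register of $j$ qubits, and the rest. With a reference $\hat L$, define
$$\mathcal C_j=\big\{\Phi_{\hat LL}\otimes\omega\otimes|0\rangle\langle0|^{\otimes(n-k-j)}:\ \omega\text{ is any state of }j\text{ qubits}\big\}.$$

**Lemma 3.** Let $\rho$ be as in Definition 3, let $0<3\delta<I(\rho)$, and let $\eta>0$. For all large $N$, put $n=N\ell$ and $k=\lfloor N(I(\rho)-3\delta)\rfloor$. There are integers $j,j'\in[0,n-k]$ with
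$$j'-j\le N(G(\rho)+2\delta)+4,$$
and $n$-qubit unitaries $U,U'$, such that applying $U$, then $\mathcal N^{\otimes n}$, then $U'$ takes every state of $\mathcal C_j$ to within trace distance $\eta$ of $\mathcal C_{j'}$.

*Proof.* Purify $\rho$ as $\varphi_{RJA}$, and let $V:A\to BE$ be a Stinespring isometry of $\mathcal N^{\otimes\ell}$. Apply Fact 1 to $V\varphi$ with $K=JE$. The operator it provides acts on $R^N$ and commutes with $V^{\otimes N}$. We obtain a pure state $\phi_{\hat LJ^NA^N}$ such that the marginal of $V^{\otimes N}\phi$ on $\hat LJ^NE^N$ is within $o(1)$ of $\pi\otimes\varphi_{JE}^{\otimes N}$. In particular, $\phi_{\hat LJ^N}$ is within $o(1)$ of $\pi\otimes\varphi_J^{\otimes N}$.

Let $\alpha$ and $\alpha'$ be the normalized restrictions of $\varphi_J^{\otimes N}$ and $\varphi_{JE}^{\otimes N}$ to their $\delta$-typical subspaces. For large $N$,
$$\operatorname{rank}\alpha\le2^{N(H(J)+\delta)},\qquad\|\alpha\|_\infty\le2^{1-N(H(J)-\delta)},\qquad\operatorname{rank}\alpha'\le2^{j'},$$
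where $j'=\lceil N(H(JE)+\delta)\rceil$. Purify $\alpha$ with a register $S$ of dimension $\operatorname{rank}\alpha$, and purify $\alpha'$ with a register $S'$ of $j'$ qubits.

By (2) and data processing, $I(\rho)=H(B)-H(JE)\le H(A)-H(J)$. Hence both $LS$ and $LS'$ have dimension at most $2^n$. Uhlmann's theorem now gives isometries $W:LS\to A^N$ and $W':LS'\to B^N$ with
$$\big\||\phi\rangle-W|\Phi\rangle|\alpha\rangle\big\|=o(1),\qquad\big\|V^{\otimes N}|\phi\rangle-W'|\Phi\rangle|\alpha'\rangle\big\|=o(1).$$

Let $\Pi=W'(\Phi\otimes I_{S'})W'^\dagger$. Define an operator $0\le\Theta\le I$ on $S$ by requiring, for every state $\omega$,
$$\operatorname{tr}\Theta\omega=1-\operatorname{tr}\big[\Pi\,\mathcal N^{\otimes n}\big(W(\Phi\otimes\omega)W^\dagger\big)\big].$$
The two approximations give $\operatorname{tr}\Theta\alpha_S=o(1)$. For large $N$, the spectral subspace on which $\Theta\le\eta^2$ therefore carries at least half the weight of $\alpha_S$. By the bound on $\|\alpha\|_\infty$, its dimension is at least $2^j$, where
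$$j=\max\{0,\lfloor N(H(J)-\delta)\rfloor-2\}.$$

Restrict $W$ to $j$ qubits inside this subspace and extend it to a unitary $U$, with the unused inputs set to $|0\rangle$. Extend $W'$ in the same way to $U'^\dagger$. Every state of $\mathcal C_j$ is then mapped to a state that passes the projection onto $\Phi\otimes I_{S'}\otimes|0\rangle\langle0|$ with probability at least $1-\eta^2$. Such a state is within trace distance $\eta$ of $\mathcal C_{j'}$. The bound on $j'-j$ follows from (2). ∎

**Lemma 4.** Let $x\ge0$, $x>x_0$, and $0<r<F(x)$. Fix $T$ and $\epsilon>0$. For all sufficiently large $n$ divisible by a fixed integer, there is a $T$-cycle protocol with the following properties.

1. It consists of fixed unitaries and at most $xn$ resets per cycle.
2. For some $k\ge rn$ and some fixed state $\omega$, its action on inputs $\psi\otimes|0\rangle\langle0|^{\otimes(n-k)}$ is within $\epsilon$, in diamond norm, of $\psi\mapsto\psi\otimes\omega$.

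*Proof.* By Lemma 2, choose $\rho$ with $G<x\ell$ and $I>r\ell$. Apply Lemma 3 with $\delta$ small enough that $j'-j\le xn$ and $k-1\ge rn$ for large $N$.

In each cycle apply $U$, wait, apply $U'$, and reset $\max\{0,j'-j\}$ qubits. The resets take $\mathcal C_{j'}$ into $\mathcal C_j$. By induction, the state after $T$ cycles is within $T\eta$ of $\mathcal C_j$. The entanglement fidelity $F_e$ is thus at least $1-T\eta$.

To pass to the diamond norm we discard one logical qubit, as in [21]. Let $V_T:L\to LK$ be a Stinespring isometry of the whole protocol, where $K$ contains the other qubits and the environment. The vector $2^{-k}\operatorname{tr}_LV_T\in K$ has norm $\sqrt{F_e}$. Normalize it to $|v\rangle$ and put $D=V_T-I\otimes|v\rangle$. Then
$$2^{-k}\operatorname{tr}D^\dagger D=2-2\sqrt{F_e}\le2T\eta.$$
So $D$ has operator norm at most $2\sqrt{T\eta}$ on some subspace of dimension $2^{k-1}$. Rotate $k-1$ input qubits into this subspace at the start, and undo the rotation at the end. The diamond distance is then at most $4\sqrt{T\eta}$, which is below $\epsilon$ for small $\eta$. ∎

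**Theorem 1.** If $m>0$, or if $m=0$ and $\mathcal N$ is non-unital, then $\mathfrak R(m)\ge F(c_\zeta m)$.

*Proof.* For $m=0$, apply Lemma 4 with $x=0$. For $m>0$ and $0<r<F(c_\zeta m)$, use continuity to choose $0<x<c_\zeta m$ with $r<F(x)$, and apply Lemma 4.

It remains to reset at most $xn$ qubits using $mn$ noisy measurements. Take a binary linear code of length $\lfloor mn\rfloor$, with one message bit for each of these qubits. Its rate is below $c_\zeta$, so we can choose it to have vanishing error on the binary symmetric channel with parameter $\zeta$. Each code bit is a parity of the message bits. Measure it by applying CNOTs, measuring one qubit, and undoing the CNOTs. These measurements project the register onto a basis state, which the controller decodes and flips to zero. This implements the reset with diamond error tending to zero as $n\to\infty$. ∎

## VI. Upper Bounds (Converse)

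### A. General channels

**Theorem 2.** Suppose a memory runs for $T$ cycles with error at most $\epsilon\le1/2$, and makes $\bar M$ measurements in expectation. Then
$$(1-2\epsilon)k-h(\epsilon)\le n\,F\!\left(\frac{c_\zeta\bar M+n}{nT}\right).\tag{3}$$

*Proof.* Denote the left side by $k_\epsilon$. We may assume that it is positive.

Store half of a maximally entangled state with reference $R$. The decoded state passes the test $\Phi$ with probability at least $1-\epsilon$, whereas the product of its marginals passes with probability $4^{-k}$. Data processing for relative entropy shows that the decoded state has mutual information at least $2k(1-\epsilon)-h(\epsilon)$, and hence coherent information at least $k_\epsilon$.

Let $M$ denote the memory and $X$ the controller's record. By data processing, at every earlier time,
$$I(R\rangle MX)\ge k_\epsilon.\tag{4}$$

We now follow the entropy $H(RM|X)$. Unitaries leave it unchanged. A measurement first dephases a qubit, which cannot decrease it. The measurement then reveals a noisy copy of a classical bit, which decreases it by at most $c_\zeta$ on average.

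Initially $H(RM|X)\ge0$. At the end, $H(RM|X)=H(M|X)-I(R\rangle MX)\le n$. Let $\rho_t^X$ be the state of $RM$ just before the $t$-th noise step, conditional on the record. Summing the entropy changes gives
$$\sum_{t=1}^T\mathbb E\,G(\rho_t^X)\le c_\zeta\bar M+n.$$
By (4), $\mathbb E\,I(\rho_t^X)\ge k_\epsilon$ for each $t$. Averaging over $t$ and applying Lemma 2 proves (3). ∎

Write $\mathcal Z_p(\rho)=(1-p)\rho+pZ\rho Z$, and let $\Delta$ denote complete dephasing of all the qubits of $A$. Dephasing increases entropy, and conditional entropy given a classical system is nonnegative. Hence every state $\sigma_{RA}$ satisfies
$$I(R\rangle A)_\sigma\le H(\Delta\sigma)-H(\sigma).\tag{5}$$

**Lemma 5.** If $\mathcal N$ is unital and not unitary, there is $\lambda>0$ such that $F(x)\le x/\lambda$ for all $x\ge0$.

*Proof.* Up to unitaries before and after it, $\mathcal N$ is a Pauli channel [22]. At least two of its Pauli probabilities are positive, and after further unitaries we may take them to be those of $I$ and $Z$. Thus $\mathcal N=\lambda\mathcal Z_{1/2}+(1-\lambda)\mathcal N'$, with $\lambda>0$ and $\mathcal N'$ unital.

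Let the random set $\Omega$ contain each qubit independently with probability $\lambda$. Let $Z_i$ denote the outcome of measuring qubit $i$. Entropy is concave, and $\mathcal N'$ cannot decrease it. Using (2), the chain rule and strong subadditivity,
$$G(\rho)\ge\mathbb E\,H(Z_\Omega|J)\ge\lambda\sum_iH(Z_i|Z_1\cdots Z_{i-1}J)=\lambda\big[H(\Delta\rho)-H(\rho)\big].$$
By (5) and data processing, the last expression is at least $\lambda I(\rho)$. ∎

**Theorem 3.** For every qubit channel $\mathcal N$ and every $m\ge0$,
$$\mathfrak R(m)=F(c_\zeta m),\qquad\text{and hence}\qquad\mathfrak Q^*=\sup_{x\ge0}\frac{F(x)}{1+x/c_\zeta}.$$
If $\mathcal N$ is not unitary, then $\mathfrak R(0)>0$ if and only if $\mathcal N$ is non-unital and $\mathcal Q(\mathcal N)>0$.

*Proof.* For a unitary channel, $\mathfrak R=F=1$. Otherwise, let $\epsilon\to0$ and $T_0\to\infty$ in (3). This gives $\mathfrak R(m)\le\lim_{x\downarrow c_\zeta m}F(x)$. If $c_\zeta m>x_0$, continuity and Theorem 1 give equality with $F(c_\zeta m)$. In the remaining case $m=0$ and $\mathcal N$ is unital, and both sides vanish by Lemma 5.

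If $\mathcal Q(\mathcal N)=0$, then $F=0$. If $\mathcal N$ is non-unital and $\mathcal Q(\mathcal N)>0$, mix the pair $(x_0,0)$ with a small weight of any pair having positive coherent information. Lemma 2 then gives $F(0)>0$. ∎

### B. Dephasing noise

For dephasing, the regularization can be removed.

**Theorem 4.** Let $\mathcal N=\mathcal Z_p$ with $0<p<1/2$. The graph of $F$ on $[0,h(p)]$ is
$$x=h(s*p)-h(s),\qquad F(x)=1-h(s*p),\qquad0\le s\le\tfrac12,\tag{6}$$
and $F(x)=1-h(p)$ for $x\ge h(p)$. Moreover,
$$\inf_{x>0}\frac{x}{F(x)}=(1-2p)^{-2}-1.\tag{7}$$

*Proof.* A Bell pair with phase error probability $s$ attains the point (6).

For the converse, take any $\rho_{RA}$ and put $\sigma=\mathcal Z_p^{\otimes\ell}(\rho)$. Let $U$ be uniform on $\{0,1\}^\ell$, and let $K=RA$ be in the state $Z^U\rho Z^U$. Define $V$ as in Lemma 1. Given $V=v$, the state of $K$ is $Z^v\sigma Z^v$. Its average state is $\Delta\rho=\Delta\sigma$. Therefore
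$$H(U|K)=\ell-H(\Delta\rho)+H(\rho),\qquad H(V|K)=\ell-H(\Delta\rho)+H(\sigma).$$
It follows that $G(\rho)=H(V|K)-H(U|K)$. By (5), we also have $I(\rho)\le\ell-H(V|K)$.

Since $H(V|K)\ge\ell h(p)$, we can write $H(V|K)=\ell h(s*p)$ with $s\in[0,1/2]$. Lemma 1 gives $H(U|K)\le\ell h(s)$. Thus
$$I(\rho)\le\ell\,[1-h(s*p)],\qquad G(\rho)\ge\ell\,[h(s*p)-h(s)].\tag{8}$$

Now put $y=1-2s$ and use the series
$$1-h(s)=\frac1{\ln2}\sum_{i\ge1}\frac{y^{2i}}{2i(2i-1)}.\tag{9}$$
Replacing $s$ by $s*p$ multiplies $y$ by $1-2p$. So both coordinates in (6) increase strictly with $y$, and (8) shows that no state lies above the curve. Comparing the two series term by term gives (7), with the infimum approached as $y\to0$. ∎

**Remark 1.** For dephasing,
$$\mathfrak Q^*=\max_{0\le s\le1/2}\frac{1-h(s*p)}{1+[h(s*p)-h(s)]/c_\zeta}.$$
The value at $s=0$ is exactly (1) with $c=c_\zeta$. It corresponds to removing every error in every cycle. Since $h'(0)=\infty$, a small positive $s$ does strictly better. Dephasing lies outside the hypotheses in [1], and this shows that (1) does not extend to all channels when only qubits and measurements are charged.

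**Remark 2.** With $\bar M=0$ and $k=1$, equations (3) and (7) bound the storage time under dephasing by $O(n)$ for small fixed error. The bound in [6] is $O(n^3)$.

## VII. Considering Noise in the Refresh Block

We now turn to the circuits of Section III B. The difficulty is that ordinary fault tolerance consumes fresh ancillas at a rate far above the optimum. We use the protocols of Lemma 4 as modules of fixed size, and run an outer code so rarely that its cost is negligible. Sharing ancillas among blocks follows Gottesman [23]. The expansion in fault paths follows [24, 25], and the cooling step follows [6, 26].

**Theorem 5.** Let $\mathcal L$ be a qubit Lindblad generator that is not purely Hamiltonian, and let $\mu\ge0$.

(a) For every $0<r<F_{\mathcal L}(\mu)$ there are constants $\tau_0,q_0,\alpha,C>0$ such that the following holds whenever $\tau\le\tau_0$ and $q\le q_0$. For infinitely many $n$, a circuit of Section III B stores at least $rn$ qubits, uses at most $\mu n$ resets per unit time on average over its period, and has error at most $C(1+t)2^{-\alpha n}$ at time $t$.

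(b) For every $\tau$, no rate above $F_{\mathcal L}(\mu)$ is achievable with $\mu$ resets or measurements per qubit per unit time, even with perfect gates and a classical controller.

*Proof.* Part (b) follows from Theorem 3, since $F_{e^{\tau\mathcal L}}(\mu\tau)\le F_{\mathcal L}(\mu)$. We prove (a).

*Parameters.* Choose $r'>r$ and $t_1>0$ such that $\mathcal N=e^{t_1\mathcal L}$ satisfies $F_{\mathcal N}(\mu t_1)>r'$. If $\mu>0$, choose $0<x<\mu t_1$ with $F_{\mathcal N}(x)>r'$. If $\mu=0$, put $x=0$. In that case $\mathcal N$ is non-unital by Lemma 5.

Choose $\delta$ with $(1-\delta)r'>r$, and take the codes and constants $a,b,c$ of Section IV B. Put
$$\beta=\frac{a}{8+4b(c+1)},\qquad\epsilon_0=32^{-1/\beta}.$$
The module size $n_0$ will be chosen later. It is important that $\epsilon_0$ does not depend on it.

*Supply units.* A supply unit has $\nu n_0$ qubits. Starting from any state, it waits $w$ cycles and then provides $(c+1)n_0$ qubits in the state $|0\rangle$. The integers $\nu$ and $w$ will not depend on $n_0$.

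If $\mu>0$, take $\nu=c+1$ and $w=1$, and use resets.

If $\mu=0$, write the Bloch map of $\mathcal N$ as $z\mapsto Az+v$, with $v\ne0$. Applying it to the unit vectors $\pm z$ gives $|Az|^2+|v|^2\le1$. The map is therefore a strict contraction with a nonzero fixed point. So for some $w$, some $u<1/2$ and some basis, $\langle1|\mathcal N^w(\rho)|1\rangle\le u$ for all $\rho$.

Equivalently, $(\mathcal N^w)^*(|1\rangle\langle1|)\le uI$. For any joint input, the Hamming weight of the unit after $w$ cycles is thus stochastically dominated by $\mathrm{Bin}(\nu n_0,u)$. Fix $u'\in(u,1/2)$. A unitary compresses the strings of weight at most $u'\nu n_0$ and leaves $\lfloor(1-h(u'))\nu n_0\rfloor$ zeros. Choose $\nu$ with $(1-h(u'))\nu\ge c+1$. The worst-case failure probability tends to zero as $n_0\to\infty$.

*Construction.* Choose an integer $n_g$ so large that
$$(1-\delta)r'\frac{n_g}{n_g+\nu}>r,$$
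and, when $\mu>0$, so that $x+(c+1)/n_g\le\mu t_1$.

A module is the protocol of Lemma 4 at rate $r'$, run for $T=n_gw$ cycles. It has $n_0$ qubits, of which $k_0\ge r'n_0$ are its logical inputs and outputs. Call these its *ports*, and call one run an *epoch*.

The memory has $n_g$ groups of $N$ modules, together with $N$ supply units. Within a group, the $i$-th ports of the $N$ modules form one block of the outer code. Thus each module holds one qubit of each of $k_0$ blocks.

The epochs of different groups are staggered, so that one group finishes every $w$ cycles. At that moment we perform a *round*:

1. Apply the circuit of Fact 2 to each of the group's $k_0$ blocks. Each supply unit provides $c$ ancillas to each block.
2. Swap the non-port qubits of the $i$-th module with unused zeros of the $i$-th supply unit.

The group then begins its next epoch. The rate exceeds $r$. If $\mu>0$, there are at most $Nn_0(n_gx+c+1)\le\mu t_1n$ resets per cycle. If $\mu=0$, there are none.

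Decompose all unitaries into two-qubit gates. A cycle consists of $\lceil t_1/\tau\rceil$ idle steps and a number of active steps that is independent of $N$ and $\tau$. For fixed $n_0$, each module epoch and each supply run therefore converges in diamond norm to its ideal version as $\tau,q\to0$.

*Fault expansion.* Call module epochs and supply runs *large locations*. Choose $n_0$ large, and then $\tau_0,q_0$ small. Each large location can then be written as a good linear map plus a fault of diamond norm at most $\epsilon_0$, as follows.

Let $\mathcal P_0$ be the map that projects the relevant qubits onto zero. For a module epoch $\mathcal M$, let $\mathcal J$ keep the ports and replace the other qubits by the state $\omega$ of Lemma 4. The fault is $(\mathcal M-\mathcal J)\mathcal P_0$. The good part acts as $\mathcal J$ whenever the non-port inputs are zero. For a supply run $\mathcal S$, the good part is $\mathcal P_0\mathcal S$, and the fault is small by the gentle measurement lemma.

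Call the gates and idle steps in operations 1 and 2 *small locations*, counting each decomposed Toffoli gate as one location. A round has at most $C_1N$ of them, where $C_1$ is independent of $N$. Decrease $\tau_0$ and $q_0$ until each differs from its ideal map by at most $\epsilon_1=2^{-(C_1+1)/\beta}$.

Assign each large location to the round in which it ends. This is allowed because nothing else acts on its qubits while it runs. Each round then has $2N$ large locations. Expand their product, and drop the terms with more than $\beta N$ faults. The change in diamond norm is at most
$$2^{2N}(1+\epsilon_0)^{2N}\epsilon_0^{\beta N}\le2^{-N}.$$
Doing the same for the small locations costs at most $2^{C_1N}\epsilon_1^{\beta N}\le2^{-N}$.

*The retained terms preserve the data.* Let $\mathcal E$ be the encoder for all the outer blocks. We claim that, between rounds, the truncated evolution is a linear combination of maps
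$$\psi\longmapsto E\,\mathcal E(\psi)\,E'^\dagger\otimes|y\rangle\langle y'|.\tag{10}$$
Here $E$ and $E'$ are Paulis on the ports with $|E|_*,|E'|_*\le aN/2$ in each block. The strings $y,y'$ describe all other qubits. In each group, they are both zero on all but at most $2\beta N$ modules.

The claim holds initially. Consider one further round, and expand each fault as a combination of left and right multiplications by Paulis. At most $3\beta N$ modules in the group are faulty or have nonzero non-port inputs. Each affects only one qubit of each block, so the errors entering operation 1 have size at most $aN/2+3\beta N\le aN$.

Faulty supply units spoil at most $c\beta N$ ancillas per block, and there are at most $\beta N$ small faults. The errors at the end of the round therefore have size at most
$$\tfrac12\big(aN/2+3\beta N\big)+b(c+1)\beta N\le aN/2.$$
A module starts its next epoch with a nonzero non-port input only if its supply unit failed or a small fault touched its zeros. This happens for at most $2\beta N$ modules, which proves the claim.

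The ideal encoder and decoder can simulate the incomplete epochs at the two ends of the storage interval. Ideal decoding turns each map (10) into a scalar multiple of the identity. After $K$ rounds, the true logical channel is thus within
$$\theta=(1+2^{-N})^{2K}-1$$
of $z\cdot\mathrm{id}$ for some scalar $z$. Trace preservation gives $|z-1|\le\theta$, so the error is at most $\theta$. Since $K=O(1+t)$ and $N=\Theta(n)$, this proves (a). ∎

## VIII. Comparison between Upper and Lower Bounds

For $0<r<1$, let
$$\mu_{\mathcal L}(r)=\inf\{\mu\ge0:F_{\mathcal L}(\mu)\ge r\}.$$
By Theorem 5, this is the optimal number of resets per physical qubit per unit time at rate $r$. Define
$$g(r)=(1-2s)\log\frac{1-s}{s},\qquad r=1-h(s),\quad0<s<\tfrac12.$$
This function also gives the fast-repair limit in the classical model of [13]. With $y=1-2s$, it equals $\frac2{\ln2}\sum_{i\ge1}y^{2i}/(2i-1)$. Comparison with (9) shows that $g$ is increasing, that $g(r)\ge4r$, and that $g(r)/r\to4$ as $r\to0$.

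**Theorem 6.**

(a) For dephasing with coherence time $T_2$, that is, $\mathcal L(\rho)=(Z\rho Z-\rho)/(2T_2)$,
$$\mu_{\mathcal L}(r)=\frac{g(r)}{2T_2},\qquad\inf_r\frac{\mu_{\mathcal L}(r)}r=\frac2{T_2}.$$

(b) Let $\mathcal L(\rho)=\sum_{P\in\{X,Y,Z\}}\gamma_P(P\rho P-\rho)$ and $\Gamma=\sum_P\gamma_P>0$. Let $s\in(0,3/4)$ solve $r=1-h(s)-s\log3$. Then
$$\Gamma g(r)\le\mu_{\mathcal L}(r)\le\Gamma\Big(1-\frac{4s}3\Big)\log\frac{3(1-s)}s.$$
In particular, $\inf_r\mu_{\mathcal L}(r)/r\in[4\Gamma,8.36\Gamma]$, and $\mu_{\mathcal L}(r)\sim\Gamma\log\frac1{1-r}$ as $r\to1$.

(c) Let $\mathcal L$ consist of zero-temperature amplitude damping with time $T_1$ and pure dephasing with time $T_\phi$. Put $\kappa=\max_{0<u<1}u\log\frac{1-u}u\approx0.4017$. Then
$$F_{\mathcal L}(0)\le\frac{\kappa T_\phi}{2T_1},$$
and the ratio of the two sides tends to one as $T_\phi/T_1\to0$.

*Proof.* For the constructions we use one observation. Suppose a convex combination of states has, per qubit, $I(R\rangle A)>r$ and $\frac d{dt}H(RA)<\mu$ at $t=0$. Taking $t$ small in Lemma 2 then gives $F_{\mathcal L}(\mu)>r$.

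(a) Put $\gamma=1/(2T_2)$. Under dephasing, the phase error probability of a Bell pair obeys $\dot s=\gamma(1-2s)$, so $\frac d{dt}h(s)=\gamma g(1-h(s))$. Such pairs give the upper bound on $\mu_{\mathcal L}$.

For the lower bound, write the difference $h(s*p)-h(s)$ in (8) as the integral of this derivative. Since $g$ is increasing, dephasing for time $t$ satisfies
$$I(\rho)\ge r\ell\quad\Longrightarrow\quad G(\rho)\ge\gamma t\,g(r)\,\ell.\tag{11}$$
This proves (a).

(b) The channel $e^{t\mathcal L}$ is a composition of dephasing channels in the three Pauli bases. After each factor, the coherent information is at least its final value. Summing (11) over the factors gives the lower bound.

For the upper bound, use the Bell-diagonal state with weights $(1-s,s/3,s/3,s/3)$. Each Pauli $P$ contributes $\gamma_P(1-4s/3)\log(3(1-s)/s)$ to its entropy derivative. Taking $s=0.03$ gives $\mu_{\mathcal L}(r)/r<8.36\Gamma$. As $r\to1$, both bounds are asymptotic to $\Gamma\log\frac1{1-r}$.

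(c) The two noise processes commute, so we may apply the damping channel $\mathcal A$ first, one qubit at a time. By (2) and strong subadditivity, the entropy gain from damping one qubit is at least $H(\mathcal A(\sigma))-H(\sigma)$, where $\sigma$ is that qubit's marginal.

This expression equals $-H(E|B)$, so it is convex in $\sigma$. It is also invariant under conjugation by $Z$. Its minimum is therefore attained on a diagonal state, and
$$h(ue^{-t/T_1})-h(u)\ge-\kappa t/T_1.$$
If $I(\rho)>0$, then (11) shows that dephasing contributes at least $2tI(\rho)/T_\phi$. Hence $G(\rho)\le0$ implies $I(\rho)/\ell\le\kappa T_\phi/(2T_1)$.

For tightness, fix $\delta>0$. Take a Bell pair with phase error probability close to $1/2$, and mix in a little of the maximally mixed state. This gives a full-rank state with coherent information $i_0>0$ and entropy derivative at most
$$(2+\delta)i_0/T_\phi+C_\delta/T_1,$$
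where $C_\delta$ depends only on the state. Use this state on a fraction $f$ of the qubits. Put the others in the diagonal state that attains $\kappa$, with trivial reference. Their entropy derivative is $-\kappa/T_1$. The total derivative is negative whenever
$$f\big[(2+\delta)i_0/T_\phi+C_\delta/T_1\big]<(1-f)\kappa/T_1.$$
This permits a rate $fi_0=(1-o(1))\kappa T_\phi/((2+\delta)T_1)$. Now let $\delta\to0$. ∎

The table lists the bounds of (b) on $\mu_{\mathcal L}(r)/(\Gamma r)$, the number of resets per logical qubit in time $1/\Gamma$. Entries are rounded outward. At low rates the upper bound uses $s=0.03$ and leaves the remaining qubits maximally mixed.

| Rate $r$ | Lower bound (attained for dephasing) | Upper bound (any Pauli generator) |
|---|---|---|
| $\to0$ | 4 | 8.36 |
| 0.5 | 4.70 | 8.36 |
| 0.9 | 6.76 | 8.94 |
| 0.99 | 10.26 | 12.09 |

**Remark 3.** Amplitude damping alone allows a rate above $0.15$ with no resets, for every value of $T_1$. Damp the second qubit of $\sqrt{0.835}\,|00\rangle+\sqrt{0.165}\,|11\rangle$ until its excited population is $0.15$. The resulting state has coherent information $h(0.15)-h(0.015)>0.497$. Its entropy derivative is $0.15\log(0.985/0.015)/T_1<0.906/T_1$. Use it on a fraction $0.305$ of the qubits. Put the rest in the diagonal state with excited population $0.2$, whose entropy derivative is $-0.4/T_1$. The total derivative is negative, so $F_{\mathcal L}(0)>0.15$.

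## IX. Conclusion

The storage rate of a quantum memory with limited dissipation is the regularized coherent information under a constraint on entropy gain. For Markovian noise, the same quantity governs memories built entirely from unreliable components, in the limit of fast and accurate gates. It can be evaluated exactly for dephasing, and it separates the noise processes that require resets from those that can cool the memory themselves.

Several limitations remain. We do not charge for gates or for the clock that drives the schedule, and our circuits have unrestricted connectivity. The thresholds in Theorem 5 depend on the target rate, and we have not estimated them. For depolarizing noise we have only the regularized formula and the bounds of Theorem 6(b). Deciding whether Bell-diagonal states are optimal in that case, and finding the exact rate without resets for pure amplitude damping, are natural next questions.

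## Appendix: Proof of Lemma 1

First let $\ell=1$. Let $A,B\ge0$ be the unnormalized states of $K$ for $U=0$ and $U=1$, so that $\operatorname{tr}(A+B)=1$. Consider the planar region
$$\mathcal T=\{(\operatorname{tr}\Lambda(A+B),\ \operatorname{tr}\Lambda A):0\le\Lambda\le I\}.$$
It is compact, convex and centrally symmetric. Its upper boundary $\beta:[0,1]\to[0,1]$ is concave and continuous. It satisfies $\beta(0)=0$ and $\beta(u)\le u$, and it is largest at $u=1$. Hence $a=\beta'$ is a nonincreasing function with values in $[0,1]$.

The region $\{(\int_0^1\Lambda,\int_0^1\Lambda a):0\le\Lambda(u)\le1\}$ has the same upper boundary and the same centre of symmetry. It therefore equals $\mathcal T$. Comparing support functions gives, for all real $x,y$,
$$\operatorname{tr}(xA+yB)_+=\int_0^1\big(xa+y(1-a)\big)_+\,du,\tag{12}$$
where the subscript $+$ denotes the positive part.

Frenkel's formula [18] states that, for positive semidefinite $P,Q$,
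$$\operatorname{tr}P(\ln P-\ln Q)=\operatorname{tr}(P-Q)+\int_{-\infty}^{\infty}\frac{\operatorname{tr}\big((t-1)P-tQ\big)_+}{|t|(t-1)^2}\,dt.$$
It holds for scalars as well. By (12), the relative entropy $D$ between any two nonnegative combinations of $A$ and $B$ equals that between the same combinations of $a$ and $1-a$.

Now $H(U|K)=-D(A\|A+B)-D(B\|A+B)$. The same identity holds for $H(V|K)$, with $(1-p)A+pB$ and $pA+(1-p)B$ in place of $A$ and $B$. Therefore
$$H(U|K)=\int_0^1h(a)\,du,\qquad H(V|K)=\int_0^1h(a*p)\,du=\int_0^1f_p(h(a))\,du.$$
Jensen's inequality proves the case $\ell=1$.

For general $\ell$, data processing and the one-bit case give
$$H(V_i|V_1\cdots V_{i-1}K)\ge H(V_i|U_1\cdots U_{i-1}K)\ge f_p\big(H(U_i|U_1\cdots U_{i-1}K)\big).$$
Sum over $i$ and apply Jensen's inequality once more. ∎
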